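# A short convergence proof for adaptive grid refinement under probabilistic/robust (probust) constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Berthold, Heitsch, Henrion and Schwientek proved that every cluster point of their conceptual grid refinement algorithm solves the underlying probust optimization problem. We give a shorter, direct proof which needs only the union bound and dominated convergence. As in their theorem, the data are continuous, the deterministic constraint set is closed, the index set is compact, and the subproblems are solved up to tolerances tending to zero. Their density and null set assumptions are replaced by the strictly weaker condition that, at every decision, each single random inequality is active with probability zero. An example shows that this condition cannot be omitted.

**Keywords** Chance constraints · Probust constraints · Semi-infinite optimization · Adaptive discretization · Cutting plane methods

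**Mathematics Subject Classification** 65K05 · 90C15 · 90C34

## 1 Introduction

A probabilistic constraint accepts a decision if it satisfies a system of random inequalities with at least a prescribed probability. The model goes back to Charnes et al. (1958), and its classical theory is presented in Prékopa (1995). If the inequalities have to hold at all times, or for all values of a further uncertain parameter, then the system is infinite and one obtains a problem with a *probust* constraint:

$$\min\{f(x)\mid \mathbb P(g(x,\xi,t)\le 0\quad\forall t\in T)\ge p,\quad x\in X\}.\tag{1}$$

Here $x\in X\subseteq\mathbb R^n$ is the decision, $\xi$ is a random vector in $\mathbb R^s$, $T\subseteq\mathbb R^d$ is the index set and $p\in[0,1]$ is the required probability. The functions $f$ and $g$ are real-valued. Such problems arise, for instance, in gas transport (González Grandón et al. 2017). Continuity of the probability function was studied by Farshbaf-Shaker et al. (2018), and its generalized gradients by Van Ackooij et al. (2020).

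Berthold et al. (2022) solve (1) on a growing finite grid in $T$. In each iteration they add an index which lowers the probability at the current decision as much as possible. Their Theorem 1 states that, under the assumptions (2) and (3) below and with tolerances tending to zero, all cluster points of the decisions solve (1).

Their proof works with the union $G$ of all generated grids. It rests on a lemma with five assertions, one of which, continuity of the probability function for an arbitrary subset of $T$, is taken from Farshbaf-Shaker et al. (2018). A cluster point is first shown to be feasible for $G$. An indirect argument with four threshold indices then shows that no single index improves $G$. Finally, $G$ is replaced by $T$.

The proof given here needs neither the limit grid nor the lemma. Along a subsequence, the newly added indices converge. Each of them is therefore close to an index already in the grid and cuts off little probability. Since it was a nearly best choice, *every* index cuts off little probability, and the union bound yields feasibility. Only two inequalities are compared in the decisive estimate, which is why (3) can be weakened to the pointwise condition (4).

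The ingredients are classical. Comparing a new cut with an earlier one along a convergent subsequence is the standard argument for cutting plane methods (Kelley 1960) and for adaptive discretization in semi-infinite programming (Blankenship and Falk 1976). Bounding the joint gain of $m$ elements by $m$ times the best single gain is the basic step in the analysis of greedy algorithms by Nemhauser et al. (1978). The optimality argument and the use of a countable dense subset of $T$ are as in Berthold et al. (2022). Our contribution is the combination of these ideas for (1). Semi-infinite methods for probust problems are also the subject of the thesis of Berthold (2022). We have not seen its full text, and our comparisons refer to the journal article.

Section 2 recalls the algorithm and the assumptions. Section 3 contains the proof and two examples, and Sect. 4 checks the assumptions for a water reservoir model.

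## 2 The conceptual algorithm for adaptive grid refinement

Throughout, we assume that

$$f \text{ and } g \text{ are continuous},\qquad X \text{ is closed},\qquad T \text{ is nonempty and compact}.\tag{2}$$

For $M\subseteq T$ put

$$\varphi(x,M):=\mathbb P(g(x,\xi,t)\le0\quad\forall t\in M).$$

The set of realizations of $\xi$ satisfying these inequalities is closed, so $\varphi$ is well defined. The probust constraint in (1) reads $\varphi(x,T)\ge p$.

Let $t_1\in T$ be arbitrary and let $\delta_k,\tau_k\ge0$ be tolerances. Writing $I_k:=\{t_1,\dots,t_k\}$, the algorithm alternately chooses a decision $x_k\in X$ (upper level) and an index $t_{k+1}\in T$ (lower level) such that

$$\varphi(x_k,I_k)\ge p,\qquad f(x_k)\le f(x)+\delta_k\quad\forall x\in X:\ \varphi(x,I_k)\ge p,\tag{$U_k$}$$

$$\varphi(x_k,I_k\cup\{t_{k+1}\})\le\varphi(x_k,I_k\cup\{t\})+\tau_k\quad\forall t\in T.\tag{$L_k$}$$

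In addition to (2), Berthold et al. (2022) require:

$$\begin{gathered}\xi\text{ has a density, and for all }x\in X\text{ and all compact }K\subseteq T\\ \text{the set }\{z\in\mathbb R^s\mid\max_{t\in K}g(x,z,t)=0\}\text{ is Lebesgue null.}\end{gathered}\tag{3}$$

We shall only use

$$\mathbb P(g(x,\xi,t)=0)=0\qquad\forall x\in X\ \ \forall t\in T,\tag{4}$$

which follows from (3) by taking $K=\{t\}$. The theorem below therefore contains theirs.

## 3 Convergence proof

**Theorem 1** *Assume (2) and (4). Let $\{x_k,t_k\}$ satisfy $(U_k)$ and $(L_k)$ for all $k$, with $\delta_k\to0$ and $\tau_k\to0$. Then each cluster point of $\{x_k\}$ solves (1).*

*Proof* Let $\bar x$ be a cluster point. Since $X$ is closed and $T$ is compact, there are $k_1<k_2<\cdots$ with

$$x_{k_l}\to\bar x\in X,\qquad u_l:=t_{k_l+1}\to\bar t\in T.$$

If $x$ is feasible in (1), then $\varphi(x,I_{k_l})\ge\varphi(x,T)\ge p$. Hence $f(x_{k_l})\le f(x)+\delta_{k_l}$ by $(U_{k_l})$, and so $f(\bar x)\le f(x)$. It remains to show that $\varphi(\bar x,T)\ge p$. Define the random variables and events

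$$g_l(t):=g(x_{k_l},\xi,t),\qquad A_l:=\{g_l(t)\le0\quad\forall t\in I_{k_l}\}.$$

*First step: no index cuts off much probability.* Adding $t$ to the grid $I_{k_l}$ lowers the probability at $x_{k_l}$ by exactly $\mathbb P(A_l\cap\{g_l(t)>0\})$. Moreover, $u_{l-1}\in I_{k_l}$ for $l\ge2$, because $k_{l-1}+1\le k_l$. Thus $(L_{k_l})$ gives, for all $t\in T$ and $l\ge2$,

$$\begin{aligned}\mathbb P(A_l\cap\{g_l(t)>0\})&\le\mathbb P(A_l\cap\{g_l(u_l)>0\})+\tau_{k_l}\\&\le\mathbb P\big(g_l(u_{l-1})\le0<g_l(u_l)\big)+\tau_{k_l}=:\varepsilon_l.\end{aligned}\tag{5}$$

Both $g_l(u_{l-1})$ and $g_l(u_l)$ converge pointwise to $g(\bar x,\xi,\bar t)$, which is almost surely nonzero by (4). So, almost surely, they have the same sign for all large $l$. By dominated convergence, $\varepsilon_l\to0$.

*Second step: the union bound.* Let $v_1,v_2,\dots$ be a dense sequence in $T$ and fix $m$. By $(U_{k_l})$, the union bound and (5),

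$$p\le\mathbb P(A_l)\le\mathbb P\big(g_l(v_j)\le0\quad j=1,\dots,m\big)+m\varepsilon_l.$$

As $l\to\infty$, each $g_l(v_j)$ converges pointwise to the almost surely nonzero limit $g(\bar x,\xi,v_j)$. Dominated convergence therefore yields

$$p\le\mathbb P\big(g(\bar x,\xi,v_j)\le0\quad j=1,\dots,m\big).$$

As $m\to\infty$, the events on the right decrease to $\{g(\bar x,\xi,t)\le0\ \ \forall t\in T\}$, because $g$ is continuous and the $v_j$ are dense. Hence $\varphi(\bar x,T)\ge p$. □

Convergence of the whole sequence follows as in Berthold et al. (2022, Corollary 3).

**Corollary 1** *In the setting of Theorem 1, let $X$ be compact and let (1) have exactly one solution $x^*$. Then $x_k\to x^*$.*

*Proof* The sequence lies in a compact set and has no cluster point other than $x^*$. □

The first of the following examples shows that (4) is strictly weaker than (3). It also shows that the continuity property used in the original proof is not implicit in ours, since it can fail under (2) and (4).

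**Example 1** Let $X=\mathbb R$, $T=[0,1]$, $\xi\sim\mathcal N(0,1)$ and $g(x,z,t):=x-(z-t)^2$. Each function $g(x,\cdot,t)$ has at most two zeros, so (4) holds. However,

$$\max_{t\in T}g(0,z,t)=-\operatorname{dist}(z,T)^2$$

vanishes on $[0,1]$, so (3) fails. Furthermore, $\varphi(0,T)=1$, whereas $\varphi(x,T)\le\mathbb P(\xi\notin[0,1])<1$ for all $x>0$. Thus $\varphi(\cdot,T)$ is discontinuous at $0$.

The second example shows that (4) cannot be omitted, even if $\xi$ has a density and all subproblems are solved exactly.

**Example 2** Let $X=T=[0,1]$, $p\in(0,1]$, $f(x):=x$ and $g(x,z,t):=t-x$, with arbitrary $\xi$. For finite nonempty $M$, the value $\varphi(x,M)$ is $1$ if $x\ge\max M$ and $0$ otherwise. Put $x_k:=t_k:=\frac12-2^{-k}$. Then $(U_k)$ holds with $\delta_k=0$. Since $t_{k+1}>x_k$, we have $\varphi(x_k,I_{k+1})=0$, so $(L_k)$ holds with $\tau_k=0$. Yet $x_k\to\frac12$, while the only feasible point of (1) is $1$.

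## 4 An application to water reservoir control

In the reservoir model of Berthold et al. (2022, Sect. 4), the objective is linear, $X$ is a polytope, $T$ is a compact time interval, and

$$g(x,z,t)=b(x,t)-\langle A(t),z\rangle\tag{6}$$

with continuous functions $b$ and $A$. They derive convergence for this model from a uniform Slater condition. Condition (4) permits a direct check instead.

**Corollary 2** *Assume (2), let $g$ have the form (6) with $A(t)\ne0$ for all $t\in T$, and let $\xi$ have a density. Then the conclusion of Theorem 1 holds for every sequence satisfying $(U_k)$ and $(L_k)$ with $\delta_k,\tau_k\to0$.*

*Proof* The zero set of $g(x,\cdot,t)$ is a hyperplane, so (4) holds. □

In their numerical instance, $\xi$ is a nondegenerate Gaussian vector, and the components of $A(t)$ are $\sin(j\pi t/12)$ and $\cos(j\pi t/12)$ for $j=1,\dots,5$. Hence $\|A(t)\|^2=5$, and Corollary 2 applies to the conceptual algorithm for this instance.

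## Conclusions

The convergence theorem of Berthold et al. (2022) follows from the single estimate (5) and the union bound. For continuous data, a closed decision set, a compact index set and vanishing tolerances, it suffices that each individual inequality be active with probability zero. Like the original theorem, the result concerns the conceptual algorithm and does not cover its heuristic implementation.
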